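# Mechanism Classes & Causal Disentanglement: A Classification and Sharp Target Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

An invariant predictor determines the composition of a causal mechanism with the inverse mixing function, but neither factor alone. Bing et al. suggested constraining the mechanism to separate the two, and showed that linearity fails. We determine all constraints that succeed, among closed linear classes of smooth mechanisms that are indifferent to the origin, units and order of the latent variables. Apart from trivial classes, only bounds on the degree and bounds on the interaction order fail. Every other class generically identifies $d$ latent variables up to permutation, scale and shift, under arbitrary homeomorphic mixing. For interventions of bounded strength, exactly $d+1$ targets are needed, except in one family of classes that needs exactly $d(d-1)+1$.

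## 1 Introduction

Causal representation learning seeks latent causal variables $\mathbf Z\in\mathbb R^d$ behind observations $\mathbf X=g(\mathbf Z)$. Bing et al. [1] study whether a target caused by $\mathbf Z$ helps, given that its mechanism $f$ is invariant under interventions. Their robust prediction problem recovers $f\circ g^{-1}$, but leaves open a reparametrization $\Psi$ of the latent space. They suggest that a suitable constraint on $f$ might force $\Psi$ to be a scaled permutation. They then prove that linearity does not, and point to vector-valued targets and linear mixing as ways forward.

We turn this suggestion into a classification problem. *Which constraints on the mechanism force $\Psi$ to be a scaled permutation, and how many targets does each need?*

The closest results treat one function class at a time, under rank conditions. Polynomials of degree $k$ give affine identifiability from $\binom{d+k}{k}$ outputs [2]. Additive functions give element-wise identifiability from $2d$ outputs [3]. Brady et al. [4] allow polynomial interactions of degree at most two on top of an additive function, and conjecture an extension to higher degrees. Appendix B gives a fuller comparison.

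We make three contributions:

- We classify the mechanism classes that yield causal disentanglement, without restricting the latent causal model.
- We find the exact number of targets for every class. It is $d+1$ for all but a few explicit classes, even when the class is infinite-dimensional.
- For linear mixing, we show that one scalar target suffices in every nontrivial infinite-dimensional class.

## 2 Problem setting

**Notation.** We write $[d]=\{1,\dots,d\}$ and $\mathbb N=\{0,1,\dots\}$, and use multi-indices $\alpha\in\mathbb N^d$, ordered entry-wise. The unit vectors are $e_i$. The space $\mathcal P_k$ consists of the polynomials of degree at most $k$. The jet $j^n_zF$ is the Taylor polynomial of degree $n$ of $F(z+\cdot)$ at $0$. A matrix is *monomial* if it equals $\mathbf{DP}$, with $\mathbf D$ invertible diagonal and $\mathbf P$ a permutation matrix. A *box* is a nonempty product of open intervals, possibly unbounded.

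**Data generating process.** We use the model of [1] with $d\ge2$ latent variables and $m$ targets:
$$\mathbf X=g(\mathbf Z),\qquad \mathbf Y=F(\mathbf Z)+\boldsymbol\varepsilon\in\mathbb R^m .$$
The latents follow an arbitrary structural causal model, and no target is a parent of a latent. The noise is exogenous, centered and square integrable. The mixing function $g$ is any homeomorphism onto its image. Each component of $F$ belongs to a known class $\mathcal F$. The environments $P_a$ arise from the interventions $\mathrm{do}(\mathbf Z=a)$, where the unobserved value $a$ ranges over a box $U$.

**Objective.** The learner solves
$$\min_{\hat F,\,h}\ \sup_{a\in U}\ \mathbb E_{P_a}\big\|\mathbf Y-\hat F(h(\mathbf X))\big\|^2 \tag{1}$$
over $\hat F\in\mathcal F^m$ and continuous injective encoders $h:g(U)\to\mathbb R^d$. Put $\Psi=h\circ g$. The risk under $P_a$ equals $\mathbb E\|\boldsymbol\varepsilon\|^2+\|F(a)-\hat F(\Psi(a))\|^2$. As in [1, Lemma 2], the minimizers are therefore characterized by
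$$F=\hat F\circ\Psi\quad\text{on }U. \tag{2}$$

A *solution* is a continuous injective $\Psi:U\to\mathbb R^d$ that satisfies (2) for some $\hat F\in\mathcal F^m$. By invariance of domain, it is a homeomorphism onto an open set. We write $\Phi=\Psi^{-1}$ throughout.

A solution is *element-wise* if $\Psi_i(z)=\psi_i(z_{\pi(i)})$ for a permutation $\pi$. It is *disentangling* if $\Psi(z)=\mathbf{DP}z+\mathbf b$. After centering, the latter is the notion in [1, Definition 1].

A constraint should not depend on the conventions that this notion leaves free.

**Definition 1 (Admissible class).** A class $\mathcal F$ is *admissible* if it is a closed linear subspace of $C^\infty(\mathbb R^d)$ and is invariant under every substitution $z\mapsto\mathbf{DP}z+\mathbf b$. Closedness refers to locally uniform convergence of all derivatives. The *trivial* classes are $\{0\}$, the constants, and $C^\infty(\mathbb R^d)$.

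For a trivial class, every diffeomorphism of $\mathbb R^d$ is a solution. Other classes also contain degenerate mechanisms, such as affine ones, so we need a notion of genericity. We use a form of prevalence [5]. Put $V_n=\mathcal F\cap\mathcal P_n$.

**Definition 2 (Generic mechanism).** A property holds for *generic* $F\in\mathcal F^m$ if there is an $n_0$ such that, for every $n\ge n_0$ and every $F_0\in\mathcal F^m$, it holds for $F_0+H$ for Lebesgue almost every $H\in V_n^m$.

Only the true mechanism will be generic. The learned $\hat F$ is arbitrary.

## 3 Admissible constraints on the mechanism

Admissible classes have a combinatorial description. The next lemma is a smooth version of a theorem of Pinkus [6].

**Lemma 1.** *The admissible classes are exactly the spaces*
$$\mathcal F=\{f:\partial^\alpha f=0\text{ for all }\alpha\notin M\},$$
*where $M\subseteq\mathbb N^d$ is downward closed and invariant under permutations.*

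*Proof.* These spaces are clearly admissible. Conversely, let $\mathcal F$ be admissible and put $M=\{\alpha:z^\alpha\in\mathcal F\}$.

For $f\in\mathcal F$, the function $z\mapsto f(\mathbf b+\operatorname{diag}(t)z)$ lies in $\mathcal F$ for all $t\in\mathbb R^d$, by closedness. So do its $t$-derivatives at $t=0$, which are $\partial^\alpha f(\mathbf b)z^\alpha$. Hence $\partial^\alpha f=0$ for $\alpha\notin M$. Taking $f$ to be a monomial shows that $M$ is downward closed, and its symmetry is immediate.

Now suppose that $\partial^\alpha f=0$ for all $\alpha\notin M$. On any cube, the tensor-product Bernstein polynomials of $f$ converge to $f$ with all derivatives. Their $\alpha$-th derivatives have coefficients proportional to $\alpha$-th finite differences of $f$, which vanish for $\alpha\notin M$. These polynomials thus lie in $\mathcal F$, and so does $f$. ∎

Every nontrivial class therefore contains $\mathcal P_1$, and jets of its members lie in $V_n$. For $n'\ge n$, the map $H\mapsto j^n_z(F_0+H)$ is an affine surjection $V_{n'}^m\to V_n^m$. This gives a principle that we use repeatedly:

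> **(J)** Given a null set in $V_n^m$, a generic $F$ has $j^n_zF$ outside it at every rational point $z$.

Three families of classes play a special role:

- The *degree classes* $\mathcal P_k$.
- The *interaction classes* $\mathcal I_r$, for which $M$ consists of all $\alpha$ with at most $r$ nonzero entries. For example, $\mathcal I_1$ is the class of additive functions.
- The *punctured classes* $\mathcal P_k^\circ$, where $k$ is a positive multiple of $d$. They consist of the polynomials in $\mathcal P_k$ that omit the single monomial $(z_1\cdots z_d)^{k/d}$.

## 4 Constraints that identify the representation

Consider first $d=2$, the class spanned by $1,z_1,z_2,z_1z_2$, and $F=(z_1,z_2,z_1z_2)$. By (2), the functions $\Phi_1$, $\Phi_2$ and $\Phi_1\Phi_2$ all lie in the class. Degrees in each variable add under multiplication, so $\Phi_1$ and $\Phi_2$ are affine functions of different variables. Every solution is disentangling.

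This argument needs targets that span the class modulo constants. For multilinear mechanisms that means $2^d-1$ targets, and for an infinite-dimensional class it is impossible. Our main result shows that far fewer are enough.

**Theorem 1.** *Let $\mathcal F$ be a nontrivial admissible class. Assign to it a form and a number $m^*$ as follows.*

| Class | Form | $m^*$ |
|---|---|---|
| $\mathcal P_1$ | affine | $d$ |
| $\mathcal P_k$, $k\ge2$ | affine | $d+1$ |
| $\mathcal I_r$, $1\le r<d$ | element-wise | $d+1$ |
| $\mathcal P_k^\circ$ | disentangling | $d(d-1)+1$ |
| every other class | disentangling | $d+1$ |

*(a) If $m\ge m^*$, then for generic $F$, every solution on every box has the stated form.*

*(b) For every $m$ and $F$, every smooth diffeomorphism of $\mathbb R^d$ of the stated form is a solution.*

*(c) If $m<m^*$ and $U$ is any bounded box, the property that all solutions on $U$ have the stated form is not generic. Boundedness is unnecessary if $m<d$, or if $\mathcal F$ is punctured and $d\ge3$.*

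Thus a nontrivial admissible class can disentangle if and only if it is neither a degree class nor an interaction class.

Part (b) holds because these diffeomorphisms preserve the class. In part (a) we may take $m=m^*$, since further targets only remove solutions. The first row is the known linear case [7, 8]: a generic $F$ is an invertible affine map, which forces $\hat F$ to be one too. Sections 4.1–4.3 prove the rest of (a), and Section 4.4 proves (c).

### 4.1 A second solution implies a linear inclusion

If a typical mechanism has a second representation, that representation must persist when the mechanism is perturbed. Differentiating this statement is the idea behind Terracini-type arguments in tensor identifiability [9]. We need the following version.

**Lemma 2.** *Let $V\subseteq R$ be finite-dimensional real vector spaces, and let $G\subseteq GL(R)$ be a closed semialgebraic subgroup with Lie algebra $\mathfrak g$. For almost every $F\in V^m$, every $\sigma\in G$ with $\sigma F\in V^m$ satisfies*
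$$\sigma^{-1}V^m\subseteq V^m+\mathfrak gF .$$

*Proof.* The set $\{(F,\sigma)\in V^m\times G:\sigma F\in V^m\}$ is semialgebraic, hence a finite union of smooth manifolds. By Sard's theorem, almost every $F$ is a regular value of the projection from each of them to $V^m$. Almost every $F$ also maximizes the dimension of $T(F):=V^m+\mathfrak gF$ over $V^m$.

Fix such an $F$, and let $\sigma F\in V^m$. Every $\dot F\in V^m$ lifts to a tangent vector $(\dot F,\sigma\xi)$ with $\xi\in\mathfrak g$. Differentiating the constraint gives $\sigma(\dot F+\xi F)\in V^m$. Since $\sigma\mathfrak g\sigma^{-1}=\mathfrak g$,
$$T(F)\subseteq\sigma^{-1}V^m+\mathfrak gF=\sigma^{-1}T(\sigma F).$$
Maximality of $\dim T(F)$ makes this inclusion an equality. ∎

### 4.2 Finite-dimensional classes

Suppose $M$ is finite, and let $k$ be its largest degree. We first reduce to affine solutions. The proof combines classical facts about generic projections with the degree comparison of Ahuja et al. [2]. We include $d=1$ for later use.

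**Lemma 3.** *Let $d\ge1$ and $m\ge d+1$, and let $\mathcal F\supseteq\mathcal P_1$ be admissible and finite-dimensional. For almost every $F\in\mathcal F^m$, every solution on every box is affine.*

*Proof.* We establish two properties of almost every $F$.

*Growth.* Let $v(z)=(z^\alpha)_{\alpha\in M}$. The set $v(\mathbb C^d)$ is an irreducible variety of dimension $d$, so its points at infinity form a projective variety of dimension $d-1$. The components of $F'=(F_1,\dots,F_d)$ are linear forms in $v$. For almost every real choice, they have no common zero at infinity, because each successive form lowers the dimension of the common zero set. Consequently
$$\|v(z)\|\le C\,(1+\|F'(z)\|)\qquad\text{for all }z\in\mathbb C^d. \tag{3}$$
Otherwise a limit of vectors $v(z)/\|v(z)\|$ would be such a common zero.

*Rational inverse.* By (3), the complex fibers of $F'$ are bounded, hence finite. Thus $\mathbb C(z)$ is a finite extension of $\mathbb C(F')$. Two distinct embeddings of this extension into an algebraic closure differ on some $z_i$, so they agree only on a proper subspace of $\mathcal F$. Almost every $F_{d+1}$ therefore separates all the embeddings and generates the extension. This gives polynomials $a_0,\dots,a_d$ with
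$$a_0\circ F\not\equiv0,\qquad z_i\,a_0(F(z))=a_i(F(z)).$$
Fubini's theorem applies here because the set of such $F$ is a countable union of semialgebraic sets.

Now take a solution. On a dense open subset of $\Psi(U)$, the map $\Phi$ agrees with the rational map $\tilde\Phi$ given by $\tilde\Phi_i=a_i(\hat F)/a_0(\hat F)$. Hence $F\circ\tilde\Phi=\hat F$ is an identity of rational maps on $\mathbb C^d$. Off the zeros of the denominator, (3) yields
$$|\tilde\Phi(w)^\alpha|\le C'(1+\|w\|)^k\qquad\text{for all }\alpha\in M.$$
For $\alpha=e_i$, Riemann's extension theorem and Liouville's theorem show that $\tilde\Phi_i$ is a polynomial. It equals $\Phi_i$ on $\Psi(U)$ by continuity, so it is nonconstant.

For $\alpha\in M$ with $|\alpha|=k$, the bound gives $\sum_i\alpha_i\deg\tilde\Phi_i\le k$. Hence $\deg\tilde\Phi_i=1$ whenever $\alpha_i>0$. By symmetry of $M$, this covers every $i$. ∎

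This settles the degree classes. To remove the remaining linear ambiguity in the other classes, let a matrix $\xi$ act on polynomials as the operator $\sum_{i,l}\xi_{il}z_l\partial_i$. Diagonal matrices preserve $\mathcal F$. The next lemma, proved in Appendix A, detects all other matrices with few test polynomials.

**Lemma 4.** *Let $\mathcal F$ be nontrivial, admissible and finite-dimensional, but not a degree class. Put $s=d(d-1)$ if $\mathcal F$ is punctured, and $s=d$ otherwise. There are $u_1,\dots,u_s\in\mathcal F$ such that $\xi u_1,\dots,\xi u_s\in\mathcal F$ only if $\xi$ is diagonal.*

*Proof of Theorem 1(a) for these classes.* Here $m=s+1$. The property in Lemma 4 is a maximal rank condition on the tuple, so it holds for almost every $(F_1,\dots,F_s)$.

By Lemma 3, $\Phi$ is affine. Let $A$ be its linear part. Translation invariance gives $F\circ A\in\mathcal F^m$. Apply Lemma 2 to $V=\mathcal F$, $R=\mathcal P_k$ and the group of linear substitutions. For each $f\in\mathcal F$, we obtain $H\in\mathcal F^m$ and a matrix $\xi$ with
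$$(0,\dots,0,f\circ A^{-1})=H+\xi F .$$
The first $s$ components force $\xi$ to be diagonal. The last then gives $f\circ A^{-1}\in\mathcal F$.

Thus substitution by $A$ preserves $\mathcal F$, and so does substitution by $Ae^{t\mathbf D}A^{-1}$ for diagonal $\mathbf D$. Differentiating at $t=0$ and using Lemma 4 shows that $A\mathbf DA^{-1}$ is diagonal. Choosing $\mathbf D$ with distinct entries shows that $A$ is monomial. ∎

### 4.3 Infinite-dimensional classes

Now let $M$ be infinite and $m=d+1$. Let $r$ be the largest integer with $\mathcal I_r\subseteq\mathcal F$. Then $1\le r<d$, and there is a multi-index outside $M$ with exactly $r+1$ nonzero entries. Let $\Gamma$ be the set of its rearrangements.

Call $\zeta\in\mathbb R^d$ *sparse* if it has at most $r$ nonzero entries. Equivalently, $\zeta^\gamma=0$ for all $\gamma\in\Gamma$. We use the following elementary fact:

> **(S)** An invertible matrix that maps sparse vectors to sparse vectors is monomial.

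Indeed, such a matrix maps each $r$-dimensional coordinate subspace onto another. It therefore permutes their one-dimensional intersections, which are the axes.

The image of $F$ is a hypersurface in $\mathbb R^{d+1}$. Multiplying by its normal vector $\nu$ removes the term $\mathfrak gF$ in Lemma 2. What remains is an inclusion in $\sum_j\nu_j\mathcal F$, so we need a differential operator that annihilates this space. Its construction is the standard comparison of good filtrations from the theory of $D$-modules [10], which we give in full.

**Lemma 5.** *Let $\mathbb K$ be a field of characteristic zero, let $\nu_1,\dots,\nu_m\in\mathbb K[[z]]$, and let $\gamma\ne0$. There are $N\ge1$ and a differential operator*
$$L=\partial^{N\gamma}+(\text{terms of order less than }N|\gamma|),$$
*with coefficients in $\mathbb K[[z]]$, such that $L(\nu_jf)=0$ for all $j$ whenever $\partial^\gamma f=0$.*

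*Proof.* Let $\mathcal D$ be the ring of differential operators over $\mathbb K[[z]]$, with its filtration $\mathcal D_t$ by order. Its associated graded ring is a polynomial ring over $\mathbb K[[z]]$, hence Noetherian.

Put $P=\partial^\gamma$. Filter the left module $\mathcal M=(\mathcal D/\mathcal DP)^m$ by the images $\mathcal M_t$ of $\mathcal D_t^m$. Since $PQ=QP+[P,Q]$,
$$P\mathcal M_t\subseteq\mathcal M_{t+|\gamma|-1}.$$

View $\nu=(\nu_1,\dots,\nu_m)$ as an element of $\mathcal M_0$, and give $\mathcal D\nu$ the induced filtration. Its graded module is a submodule of the finitely generated module $\operatorname{gr}\mathcal M$. It is therefore generated by the classes of finitely many elements $L_i\nu$. If $c\ge0$ bounds the orders of the $L_i$, induction on $t$ gives
$$\mathcal D\nu\cap\mathcal M_t\subseteq\mathcal D_{t+c}\,\nu .$$

Take $N=c+1$. Since $P^N\nu\in\mathcal M_{N|\gamma|-N}$, we have $P^N\nu=L'\nu$ for some $L'$ of order at most $N|\gamma|-1$. Then $L=P^N-L'$ satisfies $L\circ\nu_j\in\mathcal DP$ for every $j$. ∎

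**Lemma 6.** *There is an $n$ such that almost every $F\in V_n^{d+1}$ has the following property. If $\Phi$ is a smooth local diffeomorphism fixing $0$ and $j_0^n(F\circ\Phi)\in V_n^{d+1}$, then $D\Phi(0)$ is monomial.*

*Proof.* First let $F_j=\sum_{\alpha\in M}c_{j\alpha}z^\alpha$ be formal series with indeterminate coefficients, over the field $\mathbb K=\mathbb R(c_{j\alpha})$. Let $\nu$ be the vector of signed maximal minors of $DF$, so that $\nu^\top DF=0$.

For each $\gamma\in\Gamma$, apply Lemma 5 and evaluate at $z=0$. With $\ell=N|\gamma|$, this gives a functional
$$\lambda(f)=\partial^{N\gamma}f(0)+\sum_{|\beta|<\ell}a_\beta\,\partial^\beta f(0),\qquad a_\beta\in\mathbb K,$$
such that
$$\lambda(\nu_jz^\alpha)=0\qquad\text{for all }j\text{ and all }\alpha\in M. \tag{4}$$

Choose $n$ larger than each $\ell$, and so large that the finitely many $a_\beta$ involve only coefficients $c_{j\alpha}$ with $|\alpha|\le n$. Then (4) involves only those coefficients. It specializes to every real $F\in V_n^{d+1}$ at which no denominator vanishes.

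Almost every $F$ has this property, has $\nu_1(0)\ne0$, and satisfies Lemma 2 for
$$V=V_n,\qquad R=\mathbb R[z]/(z_1,\dots,z_d)^{n+1},\qquad G=\operatorname{Aut}(R).$$
Here $G$ consists of the substitutions by local diffeomorphisms fixing $0$. The elements of $\mathfrak gF$ have the form $DF\cdot v$ for a vector field $v$.

Fix such an $F$, let $\Phi$ be as in the statement, and put $\Psi=\Phi^{-1}$. For $f\in V_n$, Lemma 2 gives
$$(f\circ\Psi,0,\dots,0)^\top=H+DF\cdot v\quad\text{in }R^{d+1},\qquad H\in V_n^{d+1}.$$
Multiply by $\nu^\top$ and apply (4) to obtain $\lambda\big(\nu_1\cdot(f\circ\Psi)\big)=0$.

For sparse $\eta$, the polynomial $f(z)=(\eta^\top z)^\ell$ lies in $V_n$. The function $f\circ\Psi$ vanishes to order at least $\ell$, so only the leading term of $\lambda$ contributes:
$$0=\nu_1(0)\,\ell!\,\big(D\Psi(0)^\top\eta\big)^{N\gamma}.$$
This holds for every $\gamma\in\Gamma$, so $D\Psi(0)^\top\eta$ is sparse. Now apply (S). ∎

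Solutions were only assumed to be continuous. The next lemma recovers enough smoothness to make the local conclusion global.

**Lemma 7.** *For generic $F\in\mathcal F^{d+1}$, every solution is element-wise.*

*Proof.* Let $\Sigma$ be the closed set where $DF$ has rank less than $d$. Among $(d+1)\times d$ matrices, those of rank $\rho<d$ form a manifold of codimension $(d-\rho)(d+1-\rho)\ge2$. The perturbations in Definition 2 include all linear maps. By parametric transversality, $\Sigma$ is therefore generically a finite union of manifolds of dimension at most $d-2$.

Almost every line in a given direction misses $\Sigma$. So does almost every line through a given point outside $\Sigma$. In particular, $U\setminus\Sigma$ is connected and dense in $U$.

Put $W=\Psi(U\setminus\Sigma)$. Off $\Sigma$, the map $F$ has smooth local left inverses. Since $F\circ\Phi=\hat F$ and $\Phi$ is continuous, $\Phi$ is smooth on $W$. It is also an open map, so by Sard's theorem $D\Phi$ is invertible on a dense open subset of $W$.

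Call $w\in W$ *good* if $D\Phi(w)$ is invertible and $\Phi(w)$ is rational. Good points are dense in $W$. By (J) and Lemma 6, $D\Phi$ is monomial at each of them. By continuity,
$$\partial_j\Phi_i\cdot\partial_l\Phi_i=0\quad\text{on }W\qquad(j\ne l). \tag{5}$$

The derivative $\partial_j\partial_l\Phi_i$ vanishes on the open set $\{\partial_j\Phi_i\neq0\}$ by (5). It also vanishes outside the closure of that set, hence everywhere on $W$. On any box in $W$, the function $\Phi_i$ is thus a sum of univariate functions. At most one of them is nonconstant by (5), and at least one is because $\Phi$ is open.

The index of this variable agrees on overlapping boxes, since otherwise $\Phi_i$ would be constant on the overlap. It is therefore constant on $W$. The indices form a permutation, which we may take to be the identity after reordering the learned variables.

Now $\Psi_i$ depends locally only on $z_i$ in $U\setminus\Sigma$. It is constant on every segment parallel to another axis that misses $\Sigma$, and by continuity on every such segment in $U$. ∎

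This settles the interaction classes. Every other class allows some interaction only up to a finite degree, and this fixes the affine structure of each axis.

**Lemma 8.** *If $\mathcal F$ is not an interaction class, then for generic $F\in\mathcal F^{d+1}$, every solution is affine.*

*Proof.* There is a $\delta\in\mathbb N^{d-1}$ with
$$\{t:(t,\delta)\in M\}=\{0,\dots,T\},\qquad 1\le T<\infty .$$
Otherwise any nonzero entry of a member of $M$ could be increased at will, and $\mathcal F$ would be an interaction class. Choose $\delta$ minimal with this property. For $\beta<\delta$ we have $(1,\beta)\in M$, and hence $(t,\beta)\in M$ for all $t$.

For rational $z$ and $\beta\le\delta$, define the curve
$$C_\beta(t)=\partial^{(0,\beta)}F(z+te_1)\in\mathbb R^m.$$
A generic $F$ has the following two properties at every rational $z$:

1. The curve $C_\delta$, which is polynomial of degree at most $T$, satisfies the conclusion of Lemma 3 in dimension one.
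2. Suppose $\sum_{\beta\le\delta}b_\beta C_\beta=q\circ\psi$ near $0$, where $q$ is a polynomial curve of degree at most $T$ and $\psi$ is a smooth scalar function. Then $b_\beta=0$ for all $\beta<\delta$.

The first follows from (J), since the coefficients of $C_\delta$ are free coordinates of a jet of $F$.

For the second, fix $\beta<\delta$. The $N$-jet of $C_\beta$ consists of $m(N+1)$ free coordinates, disjoint from those of the other curves. Given the other curves, a relation with $b_\beta\ne0$ expresses this jet as a rational function of the $b$'s, of $q$ and of $j_0^N\psi$. These comprise
$$\prod_i(\delta_i+1)+m(T+1)+N+1$$
parameters. This is less than $m(N+1)$ for large $N$, so the offending jets form a semialgebraic null set and (J) applies.

Now take a solution. By Lemma 7 we may write $\Psi_i=\psi_i(z_i)$ and $\Phi_i=\phi_i(w_i)$. Let $w$ be good and $z=\Phi(w)$. Applying $\partial^{(0,\delta)}$ to $\hat F=F\circ\Phi$ gives, for small $t$,
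$$\partial^{(0,\delta)}\hat F\big(\psi_1(z_1+t),w_2,\dots,w_d\big)=\sum_{\beta\le\delta}b_\beta C_\beta(t).$$
The $b_\beta$ do not depend on $t$. The coefficient $b_\delta$ is a product of powers of $\phi_2'(w_2),\dots,\phi_d'(w_d)$, so it is nonzero.

Since $(T+1,\delta)\notin M$, the left side is a polynomial of degree at most $T$ in $\psi_1(z_1+t)$. Property 2 reduces the right side to $b_\delta C_\delta$. Property 1 then shows that $\psi_1$ is affine near $z_1$.

The same argument applies to every coordinate. All second derivatives of $\Phi$ therefore vanish at the good points, and hence on the connected set $W$. Since $W$ is dense in $\Psi(U)$, the map $\Phi$ is affine. ∎

An affine element-wise solution is disentangling. This completes the proof of Theorem 1(a).

### 4.4 Necessity of the target counts

*Proof of Theorem 1(c).* There are three cases.

*Fewer than $d$ targets.* Any $F$ has constant rank less than $d$ on some open subset of $U$. There, the rank theorem provides a nonzero compactly supported vector field tangent to the fibers of $F$. Its flow gives a solution $\Psi\ne\mathrm{id}$ with $\hat F=F$. This solution is the identity outside a compact subset of $U$, so it is neither affine nor element-wise.

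*Exactly $d$ targets, with $U$ bounded and $\mathcal F\ne\mathcal P_1$.* Let $n\ge2$. For small $H\in V_n^d$, the map $F=\mathrm{id}+H$ is injective on $U$. Then $\Psi=F$ is a solution with $\hat F=\mathrm{id}$. Since $V_n$ contains all linear functions and a quadratic monomial, almost every such $F$ is neither affine nor element-wise.

*Punctured classes with $d\ge3$.* It suffices to find a nonempty open set of mechanisms with $m=d(d-1)$ targets that have a non-monomial linear solution. Dropping targets then handles smaller $m$.

Put $\mu=(k/d,\dots,k/d)$, and let $\kappa(f)$ be the coefficient of $z^\mu$ in $f$. For $i\ne j$, the monomial $u_{ij}=z^{\mu+e_i-e_j}$ satisfies
$$\kappa(\xi u_{ij})=(k/d+1)\,\xi_{ij}. \tag{6}$$

Let $B$ be invertible with first row $(1,\dots,1)$. Since $\kappa(z_1^k\circ B)\neq0$, there are constants $c_{ij}$ such that $\hat F_{ij}=u_{ij}-c_{ij}z_1^k$ satisfies $\kappa(\hat F_{ij}\circ B)=0$. Both $\hat F$ and $F_0=\hat F\circ B$ then lie in $\mathcal F^m$.

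Consider the $m$ equations $\kappa(F_{ij}\circ A)=0$. They hold at $(F,A)=(F_0,B^{-1})$. As $d\ge3$, we have $\kappa(\xi z_1^k)=0$ for all $\xi$. The derivative of the equations along $A=B^{-1}(I+t\xi)$ is therefore given by (6), and is surjective.

By the implicit function theorem, every $F$ near $F_0$ satisfies the equations for some $A$ near $B^{-1}$. Then $F\circ A\in\mathcal F^m$, and $\Psi=A^{-1}$ is a non-monomial solution. ∎

### 4.5 Practical considerations

Problem (1) uses infinitely many environments, but our proofs use only (2). A single environment whose latent distribution has full support in $U$ gives the same identity, by independence of the noise and continuity. Theorem 1 applies to it unchanged.

Sometimes only one target is available. For that case, Bing et al. propose restricting to linear mixing, where a linear mechanism still fails. Every nontrivial infinite-dimensional class succeeds.

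**Theorem 2.** *Let $\mathcal F$ be nontrivial, admissible and infinite-dimensional, and let $m=1$. For generic $F$, every affine solution is disentangling.*

*Proof.* Let $\ell_0$ be the common degree of the elements of $\Gamma$, and put $n=\ell_0+d^2$. If $A$ is invertible and not monomial, (S) gives a sparse $\eta$ for which $A^\top\eta$ is not sparse.

For $\ell_0\le\ell\le n$, the polynomial $(\eta^\top z)^\ell$ lies in $V_n$, whereas $(\eta^\top Az)^\ell$ does not. These polynomials are homogeneous of distinct degrees. Hence $\{u\in V_n:u\circ A\in V_n\}$ has codimension at least $d^2+1$ in $V_n$.

The union of these subspaces over all such $A$ is semialgebraic of positive codimension. By (J), the jets of a generic $F$ avoid it at all rational points. If $\Phi$ is affine with linear part $A$, then (2) gives $(j_z^nF)\circ A\in V_n$ for $z\in U$. Thus $A$ is monomial. ∎

## 5 Outlook

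Two cases remain open. For interventions of unbounded strength, our sufficient counts still hold, but we have not determined the classes for which $d$ targets can replace $d+1$. For linear mixing and one target, we have not classified the finite-dimensional classes.

Our results concern exact population optima with known latent dimension. The exceptional mechanisms are not described explicitly, and a finite-sample theory would have to control the distance from them.

**Conclusion.** With several targets, constraining the mechanism turns invariant prediction into causal disentanglement for every nontrivial admissible class except the degree and interaction classes. Linearity and additivity, the two most familiar constraints, are both among the exceptions. Outside the punctured classes, $d+1$ generic targets are enough.

## A Proof of Lemma 4

For a punctured class, the monomials $u_{ij}$ work by (6), which holds for every $d\ge2$. Assume from now on that $\mathcal F$ is not punctured.

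A *move* replaces $\alpha$ by $\beta=\alpha-e_i+e_j$, where $i\ne j$ and $\alpha_i\ge1$. Call a multi-index *constant* if all its entries are equal.

**Finding a move out of $M$.** We claim that there is a move from some $\alpha\in M$ to some $\beta\notin M$, with $\beta$ nonconstant if $d\ge3$.

The top degree $k$ contains both members and non-members of $M$, since $\mathcal F\ne\mathcal P_k$. Moves connect all multi-indices of degree $k$, which settles $d=2$.

Let $d\ge3$, and suppose there is no such move. Moving units to a largest entry connects any nonconstant multi-index of degree $k$ to some $ke_l$, through nonconstant multi-indices. Moves are reversible and $M$ is symmetric. So either all nonconstant multi-indices of degree $k$ lie in $M$, or none does.

If none does, then $M$ contains the constant one, and any move from it contradicts our supposition. If all do, then only the constant one is missing in degree $k$. All lower degrees are present by downward closure, so $\mathcal F$ is punctured. This is again a contradiction.

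**Constructing the polynomials.** Fix such a move. If $d\ge3$, then $\beta$ remains nonconstant after deleting entry $i$ or after deleting entry $j$.

Suppose first that $d=2$, or that $\beta$ remains nonconstant after deleting entry $i$. Let $u$ be the sum of $z^{\alpha'}$ over the distinct rearrangements $\alpha'$ of $\alpha$ that fix position $i$. Let $\beta'$ be any rearrangement of $\beta$ that fixes position $i$.

Only the terms $\xi_{il}z_l\partial_i$ with $l\ne i$ lower the degree in $z_i$. Moreover, $\beta'+e_i-e_l$ is one of the $\alpha'$ exactly when $\beta'_l=\beta_j$; necessity follows by comparing sums of squares. The coefficient of $z^{\beta'}$ in $\xi u$ is therefore
$$\alpha_i\sum_{l\ne i:\ \beta'_l=\beta_j}\xi_{il}.$$

If $\xi u\in\mathcal F$, all these coefficients vanish. As $\beta'$ varies, the index set runs over all subsets of $[d]\setminus\{i\}$ of a fixed size $t$. Either $t=d-1=1$ or $1\le t\le d-2$. In the latter case, exchanging one element of a subset shows that all $\xi_{il}$ with $l\ne i$ are equal. In both cases they vanish. One permuted copy of $u$ for each row gives the required $d$ polynomials.

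Otherwise $\beta$ remains nonconstant after deleting entry $j$. Use the rearrangements that fix position $j$ instead. Only the terms $\xi_{lj}z_j\partial_l$ with $l\ne j$ raise the degree in $z_j$, and the coefficient of $z^{\beta'}$ is
$$\alpha_i\sum_{l\ne j:\ \beta'_l=\beta_i}\xi_{lj}.$$
The same argument eliminates the off-diagonal entries of one column per polynomial. ∎

## B Detailed related work

**Representations from prediction tasks.** Linear heads identify a representation up to a linear map once the tasks span the latent space [7, 8]. Lachapelle et al. [8] reach scaled permutations by adding sparsity and sufficiently varied task supports. Ahuja et al. [11] use independence of the latents, with further parametric assumptions in the single-task case. Sevetlidis [12] formalizes which properties of a representation are determined by the composite predictor. Our setting is that of [1], where the mechanism class alone must remove the ambiguity.

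**Constrained decoders.** Equation (2) also describes an autoencoder whose decoder has components in $\mathcal F$, so Theorem 1 applies there with $m$ the number of outputs.

Ahuja et al. [2] obtain affine identifiability for polynomial decoders with a coefficient matrix of full column rank, with a variant for sparse polynomials. They use interventions or support conditions to reach scaled permutations. Theorem 1 shows that any admissible polynomial class other than a degree class reaches them without these conditions.

For scalar blocks, the rank condition of [3] requires $2d$ outputs, against our $d+1$. The classes of [4] with scalar slots and $n\ge1$ are $\mathcal I_1+\mathcal P_n$, for which element-wise identifiability is proved when $n\le2$. For every $n\ge2$ these classes lie in the last row of our table, which gives the stronger conclusion $\mathbf{DP}z+\mathbf b$. The hypotheses differ: [2–4] use explicit rank conditions where we use genericity, and [3, 4] also cover vector-valued blocks and more general supports.

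**Geometry.** For $\mathcal I_1$ and $d+1$ targets, the image of $F$ is a translation hypersurface. The classical work of Lie and Wirtinger shows that, under analyticity and general position, a second translation structure is exceptional; see [13]. That one additional generic equation turns finiteness into uniqueness is a familiar principle in algebraic identifiability [14], and Section 4.2 follows it. Ribot et al. [15] prove generic uniqueness of orthogonal bases for a particular zero pattern of a tensor. Section 4.2 treats all permutation-invariant patterns and all linear changes of basis, using several polynomials instead of one.
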